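# When Can Weight Decay See a Bottleneck?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay on deep ReLU networks induces a cost on the functions they represent. For piecewise linear maps with finitely many pieces, Jacot (2023a) showed that the cost per layer at infinite depth lies between the Jacobian rank and the bottleneck rank. Ongie and Parhi (2026) extended the lower bound to Lipschitz maps and left the upper bound open. We show that the upper bound is false, and that no function of the bottleneck rank can replace it. For every $K$, we construct a map on a cube that is a scalar function followed by a curve, has finite cost at depth four, and costs at least $K$ per layer at every large depth. Both factors can have any prescribed finite smoothness. In dimension $d$, the smoothness of the inner factor needed to restore the bound is $(1/2+o(1))d$. We also find a smoothness threshold for autoencoders. Below it, a generic data manifold costs exactly its ambient dimension at every depth. Above it, the cost tends to the intrinsic dimension.

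---

Training with weight decay favors functions that can be represented with small weights. For deep linear networks, the resulting cost per layer tends to the rank of the represented matrix as the depth grows (Dai et al., 2021).

Jacot (2023a) gave a nonlinear counterpart. If $f$ is piecewise linear with finitely many pieces, its cost per layer $R_L(f)$ at depth $L$ satisfies

$$\operatorname{rank}_J(f)\le\liminf_{L\to\infty}R_L(f)\le\limsup_{L\to\infty}R_L(f)\le\operatorname{rank}_{BN}(f).\tag{1}$$

Here $\operatorname{rank}_J$ is the largest rank of the Jacobian, and $\operatorname{rank}_{BN}$ is the least dimension through which $f$ factors. The upper bound says that low-dimensional structure makes a target cheap. It underlies the bottleneck account of feature learning (Jacot, 2023b).

Most targets of interest are not piecewise linear. Ongie and Parhi (2026, Section 9) extend the cost to Lipschitz maps, prove that the lower bound in (1) persists, and leave open whether the upper bound does. A Lipschitz function can have infinite cost at every depth, so the substantive case is that of maps with finite cost.

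**Present work** We answer this question in the negative and determine how much regularity repairs the bound.

1. There are maps of finite cost on $[0,1]^d$, with both ranks equal to one, whose cost at all large depths is at least $d^{\,c}$. Here $c>0$ is an absolute constant and $d$ is large; see Section 3.1.
2. For an outer factor of finite cost, the upper bound holds if the inner factor has more than $d/2+2$ derivatives. It can fail by an arbitrary factor with $(1-\varepsilon)d/2$ derivatives; see Sections 2 and 3.1.
3. The identity on a generic $k$-dimensional $C^s$ graph in $\mathbb R^d$ costs exactly $d$ at every depth if $1\le s<\max\{2,k/2\}$. Its cost tends to $k$ if $s>k/2+2$; see Section 3.2.

*Thus, beyond piecewise linear targets, the infinite-depth cost is not controlled by either rank, even when the two agree.*

Earlier work and the origins of the tools are discussed in Appendix A.

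## 1 Background

**Networks** Let $\sigma$ be the coordinatewise ReLU and $|\cdot|$ the Euclidean norm. A network of depth $L$ is a parametrized map
$$\Phi=T_L\circ\sigma\circ\cdots\circ\sigma\circ T_1,\qquad T_i(x)=W_ix+b_i,$$
with arbitrary finite widths. We write
$$\operatorname{cost}(\Phi)=\frac1L\sum_{i=1}^L\|W_i\|_F^2,\qquad P(\Phi)=\prod_{i=1}^L\|W_i\|_F .$$
The map $\Phi$ is $P(\Phi)$-Lipschitz. Penalizing biases as well does not change our conclusions; see Remark 9.

**Representation cost** For compact $X\subset\mathbb R^d$ and $f\colon X\to\mathbb R^D$, we use the lower semicontinuous extension
$$R_L(f)=\sup_{\varepsilon>0}\ \inf\Big\{\operatorname{cost}(\Phi):\ \Phi\text{ has depth }L,\ \sup_X|\Phi-f|\le\varepsilon\Big\}.$$
This includes limits of infinite width. We say that $f$ has *finite cost* if $R_L(f)<\infty$ for some $L$.

**Ranks** The *bottleneck rank* of $f$ is the least $k$ such that $f=g\circ h$ with Lipschitz maps $h\colon X\to\mathbb R^k$ and $g\colon\mathbb R^k\to\mathbb R^D$. If $X$ has interior, the *Jacobian rank* is the essential supremum of $\operatorname{rank}Df$ on the interior.

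## 2 When weight decay *can* see a bottleneck

Jacot's construction computes $h$, copies its $k$ outputs through many layers, and computes $g$. It extends as follows.

**Proposition 1.** *Let $f=g\circ h$ with inner dimension $k$. If $h$ and $g|_{h(X)}$ have finite cost, then $\limsup_L R_L(f)\le k$. A $C^s$ map on $\mathbb R^e$ has finite cost on compact sets if $s>e/2+2$, or if $e=1$ and $s=2$.*

The proof is in Appendix B. In particular, every map of finite cost satisfies $\limsup_LR_L(f)\le\min\{d,D\}$.

## 3 When weight decay *cannot* see a bottleneck

### 3.1 Rank-one maps on the cube

**Theorem 2 (Informal).** *Fix $s\in\mathbb N$ and $\varepsilon>0$. For every $K$ and every $d\ge\operatorname{poly}(K)$, there are a scalar function $h$ on $[0,1]^d$ with at least $(1-\varepsilon)d/(2s)$ continuous derivatives and a $C^s$ curve $g$ of finite cost such that $f=g\circ h$ satisfies*
$$R_4(f)<\infty\qquad\text{and}\qquad\liminf_{L\to\infty}R_L(f)\ge K.$$

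Taking $s=1$ shows that the requirement on $h$ in Proposition 1 is asymptotically sharp. Taking $s$ large, and then $d$ larger, makes both factors as smooth as desired. The formal statement and proof are in Appendix C.

*Proof sketch.* The input is a pair $(y,x)$. A large random table, indexed by $y$, selects one of the $m$ coordinates of $x$. The output is a point on a random curve, determined by the selected coordinate.

Networks of bounded norm can store a random table only at small amplitude. At depth four, we evaluate the table and all $m$ candidate outputs in parallel and then select one. The loss of amplitude is paid only once.

Now cut a deep network of cost at most $K$ in the middle. Over an exponential range of scales, each half has an image of dimension at most $\operatorname{poly}(K)$. The first half therefore cannot transmit all $m$ coordinates. Since it cannot read the table at large amplitude, it sometimes fails to transmit the selected one. Many inputs with different outputs then reach the same tiny ball. The second half must map that ball near many random points. Its possible images are too thin, and too few, to do so. ∎

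The obstruction at depth $L$ is witnessed by a training set of size $2^{O(L)}$, and it tolerates fitting error $2^{-O(L)}$. It therefore does not depend on how the cost is extended to infinite width.

### 3.2 Autoencoding rough manifolds

On other domains, the cost can take the largest possible value. For $1\le k<d$ and $\gamma\colon[0,1]^k\to\mathbb R^{d-k}$, let $\Gamma_\gamma\subset\mathbb R^d$ be the graph of $\gamma$. If $\gamma$ is Lipschitz, the identity on $\Gamma_\gamma$ has bottleneck rank $k$.

**Theorem 3 (Informal).** *If $1\le s<\max\{2,k/2\}$, a generic $C^s$ graph satisfies $R_L(\mathrm{id}|_{\Gamma_\gamma})=d$ for every $L$. If $s>k/2+2$, every $C^s$ graph satisfies $R_L(\mathrm{id}|_{\Gamma_\gamma})\to k$. For curves, the threshold is exactly $s=2$.*

The formal statement and proof are in Appendix D.

## 4 Limitations and future directions

Theorem 2 gives a small power of the dimension, while the general upper bound is linear. We do not know the true growth rate on the cube, or whether such examples can have finite cost at depth two or three. For $k\ge2$, Theorem 3 leaves an interval of smoothness of length at most two undecided.

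Our maps have structure at infinitely many scales. They do not address Jacot's conjecture that the upper bound in (1) is attained for finite piecewise linear maps. Finally, the results concern minimal norms and make no claim about training dynamics.

## 5 Conclusion

The bottleneck rank does not bound the infinite-depth cost of Lipschitz maps, even for highly differentiable rank-one maps of finite cost on a cube. The bound does hold when the factors themselves have finite cost. *Guaranteeing the bound through smoothness of the inner factor takes about half as many derivatives as there are input dimensions.*

## Appendix A. Related work

**Representation costs** Savarese et al. (2019) and Ongie et al. (2020) characterized the cost at depth two. Timor et al. (2023) and Jacot (2023a,b) established low-rank biases at large depth. The closest work is Ongie and Parhi (2026), whose question we answer. The lower bound in (1) comes from the Jacobian, so it cannot exceed the bottleneck rank. Ours also use the limited capacity of norm-bounded networks.

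**Capacity** Width-independent Rademacher bounds are due to Neyshabur et al. (2015) and Golowich et al. (2018). E and Wojtowytsch (2021) used such bounds to show that some Lipschitz functions are poorly approximated by networks of bounded norm. Our targets have finite cost, so that argument does not apply to the whole network. We apply capacity bounds to its two halves separately.

**Other tools** Iterated coverings of ellipsoids come from dimension estimates for attractors (Douady and Oesterlé, 1980). The selection gadget adapts the index problem of one-way communication complexity (Kremer et al., 1999). The Fourier bound follows Barron (1993) and Breiman (1993). Writing a ReLU network as a difference of convex functions is standard (Zhang et al., 2018). So is passing from a finite net to a whole domain by a norm-product Lipschitz bound; see, for example, Wittig et al. (2026).

## Appendix B. Extended background

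We use four published facts, with absolute constants $C$.

- **Sudakov's inequality** (Ledoux and Talagrand, 1991). A set $S\subset\mathbb R^e$ is covered by $\exp(Cw^2/\tau^2)$ balls of radius $\tau$, where $w=\mathbb E\sup_{x\in S}\langle G,x\rangle$ and $G$ is standard Gaussian.
- **Contraction** (ibid.). For fixed points $x_1,\dots,x_k$ and uniform signs $\epsilon_i$, put $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{u\in\mathcal F}|\sum_i\epsilon_iu(x_i)|$. Then $\operatorname{Rad}(\sigma\circ\mathcal F)\le2\operatorname{Rad}(\mathcal F)$.
- **Fat-shattering** (Alon et al., 1997). Let $\varepsilon\in(0,1]$. A class of $[-1,1]$-valued functions on $k$ points, with fat-shattering dimension at most $\Delta\ge1$ at scale $\varepsilon/4$, has a sup-norm $\varepsilon$-cover of logarithmic size at most $C\Delta\log^2(2k/\varepsilon)$.
- **Random projection** (Johnson and Lindenstrauss, 1984, in its Gaussian form). A matrix with $J\ge C\log(2k)$ rows and independent $N(0,1/J)$ entries preserves all distances among $k$ given points within a factor two, with probability at least $1/2$.

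### B.1 Upper bounds

By homogeneity of $\sigma$, the layers of a network can be rescaled so that every $\|W_i\|_F^2$ equals $P(\Phi)^{2/L}$. By the AM–GM inequality, this does not increase the cost. Hence $P_L(f):=R_L(f)^{L/2}$ is obtained by replacing $\operatorname{cost}$ with $P$ in the definition of $R_L$.

**Lemma 4.**

1. *For $L\ge2$, $R_L$ is subadditive under uniformly convergent sums and under concatenation of outputs.*
2. *$P_{L+L'-1}(g\circ h)\le P_{L'}(g|_{h(X)})\,P_L(h)$ whenever both factors are finite.*
3. *The identity on a compact subset of $\mathbb R^k$ has $R_L\le k$.*
4. *If $u\colon\mathbb R\to\mathbb R^D$ is $C^2$ with compact support, then $P_2(u)\le\int|u''|$.*
5. *If $u$ is continuous and periodic on $\mathbb R^e$, then $P_2(u)\le C\sum_{\omega\in\mathbb Z^e}(1+|\omega|)^2|\hat u(\omega)|$, where $C$ depends on the period and the compact domain.*

*Proof.* For (1), run networks in parallel and use lower semicontinuity. For (2), merge the two adjacent affine layers. The approximants of $g$ are uniformly Lipschitz, so the compositions converge. For (3), shift the set into the positive orthant and use identity matrices.

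For (4), take Riemann sums in $u(v)=\int u''(c)\sigma(v-c)\,dc$. A network $\sum_j a_j\sigma(\langle w_j,x\rangle+b_j)$ can be rescaled neuron by neuron so that $P=\sum_j|a_j||w_j|$.

For (5), a Fourier mode is a function of one unit linear form. After multiplication by a fixed cutoff, its profile has $\int|u''|\le C(1+|\omega|)^2$. Now apply (4), (2) and (1). ∎

*Proof of Proposition 1.* Parts (2) and (3) give $P_L(f)\le Ck^{L/2}$ for large $L$. For the second claim, cut off and periodize the map. It lies in a Sobolev space of order greater than $e/2+2$, so the sum in (5) converges by Cauchy–Schwarz. For $e=1$ and $s=2$, use (4). ∎

### B.2 Constraints on cheap networks

**Lemma 5 (Thin images).** *There is an absolute constant $C_1$ with the following property. A depth-$k$ network with all $\|W_i\|_F^2\le K$ maps every ball of radius $\rho$ into a union of $\exp(C_1Kk/\tau^2)$ balls of radius $\rho\tau^k$, for every $\tau\in(0,1)$.*

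*Proof.* The image of the unit ball under $W$ has Gaussian width $\mathbb E|W^\top G|\le\|W\|_F$. By Sudakov's inequality, each affine layer maps a ball into $\exp(C_1K/\tau^2)$ balls smaller by a factor $\tau$. The ReLU maps each ball into a ball of the same radius. Iterate. ∎

**Lemma 6 (Capacity).** *There is an absolute constant $C_0\ge3$ with the following property. Let $Z$ be a finite subset of a ball with center $z_0$ and radius $\rho$, in any dimension. Given $L,J,P$ and $\varepsilon\in(0,1]$, there is a family $\mathcal H$ of maps $Z\to\mathbb R^J$ with*
$$\log|\mathcal H|\le J\,C_0^L\,\varepsilon^{-2}\log^2(2|Z|/\varepsilon)$$
*such that every depth-$L$ network with $J$ outputs and $P(\Phi)\le P$ satisfies $|\Phi-\Phi(z_0)-H|\le\sqrt J\,P\rho\,\varepsilon$ on $Z$ for some $H\in\mathcal H$.*

*Proof.* It suffices to treat $J=P=\rho=1$ and $z_0=0$. Let $\mathcal F_1$ consist of the linear forms of norm at most one. Let $\mathcal F_{i+1}$ be the absolutely convex hull of
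$$\{\sigma(u+c)-\sigma(c):\ u\in\mathcal F_i,\ c\in\mathbb R\}.$$
All these functions are bounded by one on the unit ball. We may therefore restrict to $|c|\le1$.

Let $\lambda_1$ list the row norms of $W_1$, and put $\lambda_{i+1}=|W_{i+1}|\lambda_i$, with absolute values taken entrywise. By induction, the $j$th preactivation in layer $i$, minus its value at $0$, lies in $\lambda_{i,j}\mathcal F_i$. Also $|\lambda_i|\le\prod_{i'\le i}\|W_{i'}\|_F$. Thus $\Phi-\Phi(0)\in\mathcal F_L$.

On any $k$ points, $\operatorname{Rad}(\mathcal F_1)\le\sqrt k$. Contraction gives $\operatorname{Rad}(\mathcal F_{i+1})\le2\operatorname{Rad}(\mathcal F_i)+3\sqrt k$, so $\operatorname{Rad}(\mathcal F_L)\le5^L\sqrt k$. If the points are shattered at scale $\alpha$, then $\operatorname{Rad}(\mathcal F_L)\ge\alpha k$, and hence $k\le25^L/\alpha^2$. The fat-shattering bound completes the proof. ∎

The next two lemmas are needed only for Theorem 3.

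**Lemma 7 (Displacement).** *Let $K<d$ and $\eta=(1-\sqrt{K/d})/2$. If $\Phi\colon\mathbb R^d\to\mathbb R^d$ has cost at most $K$, every closed ball of radius $\rho$ contains a point with $|\Phi(x)-x|\ge\eta\rho$.*

*Proof.* The product of the $d$ largest singular values is submultiplicative. By AM–GM, almost everywhere,
$$|\det D\Phi|\le\prod_i(\|W_i\|_F^2/d)^{d/2}\le(K/d)^{d/2}.$$
Suppose that the conclusion fails. For $y$ in the concentric ball of radius $(1-\eta)\rho$, the map $x\mapsto y+x-\Phi(x)$ sends the original ball into itself. By Brouwer's theorem, $y$ lies in the image of that ball under $\Phi$. Comparing volumes gives $1-\eta\le\sqrt{K/d}$, a contradiction. ∎

**Lemma 8 (Second differences).** *For a scalar network $\Phi$ and a finite sequence $(x_i)$, with first and second differences $\Delta$ and $\Delta^2$,*
$$\sum_i|\Delta^2\Phi(x_i)|\le4P(\Phi)\Big(\max_i|\Delta x_i|+\sum_i|\Delta^2x_i|\Big).$$

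*Proof.* Use the identity $\sigma(u-v)=\max(u,v)-v$. By induction, the $j$th preactivation in layer $i$ is a difference of two convex $\lambda_{i,j}$-Lipschitz functions, with $\lambda$ as in Lemma 6. Thus $\Phi$ is a difference of two convex $P$-Lipschitz functions, where $P=P(\Phi)$.

For either such function $u$, convexity gives $\Delta^2u(x_i)\ge-P|\Delta^2x_i|$. The sum of the second differences telescopes to at most $2P\max_i|\Delta x_i|$. Their absolute values therefore sum to at most $2P(\max_i|\Delta x_i|+\sum_i|\Delta^2x_i|)$. ∎

**Remark 9 (Biases).** Adding $\frac1L\sum_i|b_i|^2$ to the cost preserves all lower bounds. It also preserves finiteness. Indeed, clipping $c$ as in Lemma 6 gives an equivalent network on the ball with the same matrices, whose biases are bounded in terms of the matrix norms, the ball and $|\Phi(z_0)|$. The copying layers in Proposition 1 need only two shifts, which contribute $O(1/L)$. In Theorem 3, the equality $R_L=d$ becomes $d\le R_L\le d+O(1/L)$.

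## Appendix C. Proof of Theorem 2

**Theorem 10 (Theorem 2 in the main text).** *Let $s\in\mathbb N$, $\varepsilon\in(0,1)$ and $K\ge2$. There are integers $D,d_0\le K^{C(s,\varepsilon)}$ such that, for every $d\ge d_0$, there exist $h\colon[0,1]^d\to\mathbb R$ and $g\colon\mathbb R\to\mathbb R^D$ with the following properties, where $f=g\circ h$.*

1. *The curve $g$ is $C^s$ and $R_2(g)<\infty$. The function $h$ is $C^{s'}$ for an integer $s'\ge(1-\varepsilon)d/(2s)$.*
2. *$R_L(f)<\infty$ for every $L\ge4$.*
3. *For every large $L$, there are a set $Z$ of $2^{O(L)}$ points and a tolerance $2^{-O(L)}$ such that every depth-$L$ network fitting $f$ on $Z$ within that tolerance has cost greater than $K$. In particular, $R_L(f)\ge K$.*

Fixing $s$ and $\varepsilon$ gives the bound $d^{\,c}$ stated in the introduction, with $D\le d$.

**Roadmap** Section C.1 constructs a random $f$ and proves (1). Section C.2 proves (2). Both hold for every outcome of the random choices. Sections C.3 and C.4 treat the two halves of a cheap network, and Section C.5 deduces (3) almost surely.

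### C.1 Construction

Fix the constants
$$E=\lceil320/\varepsilon\rceil,\qquad A=s(E+160),\qquad B=\max\{K,C_0\},$$
$$m=\lceil C_1KB^{12A}\rceil,\qquad D=m+82,\qquad \kappa=\Big\lfloor\frac{d-m-1}{2A}\Big\rfloor,\qquad p=2A\kappa .$$
Since $E/A\ge(1-\varepsilon/2)/s$, there is $d_0=O_{s,\varepsilon}(m)$ such that every $d\ge d_0$ satisfies
$$\kappa\ge4,\qquad s':=\kappa E-1\ge(1-\varepsilon)d/(2s).$$
We use the coordinates $(y,x)\in[0,1]^{p+1}\times[0,1]^m$ and ignore any others. From now on, $C$ and $O(\cdot)$ may depend on all these constants, but not on the depth or on the level introduced next.

**Levels** For each level $\ell\ge1$, put
$$M=2^\ell,\quad n=M^\kappa,\quad Q=M^p=n^{2A},\quad N=n^{80},\quad a=n^{-A-1},\quad \mu=n^{-E}.$$
The *cells* of level $\ell$ are the $Q$ dyadic cubes of side $1/M$ in $[0,1]^{p+1}$ whose first coordinate ranges over $[1/M,2/M]$. All cells, across all levels, have disjoint interiors.

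Fix smooth $[0,1]$-valued functions $\beta,\tilde\beta$ with compact support in the open unit cube. Choose them so that $\beta=1$ at the center and $\tilde\beta=1$ on the support of $\beta$. Write $\beta_c,\tilde\beta_c$ for their rescaled copies on a cell $c$. Fix also a smooth $\zeta\colon\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\zeta(0)=1$.

**Random choices** At each level, draw independently

- a uniform index $t(c)\in\{1,\dots,m\}$ for every cell $c$, and
- uniform points $\xi_1,\dots,\xi_N\in[0,1]^D$.

Put $v_j=\mu(N+j)/(2N)$ and define
$$h_\ell(y,x)=\mu\sum_c\beta_c(y)\sin^2(\pi x_{t(c)}),\qquad g_\ell(v)=a\sum_{j=1}^N\xi_j\,\zeta\Big(\frac{2N(v-v_j)}{\mu}\Big).$$
The summands of $g_\ell$ have disjoint supports inside $(\mu/2,2\mu)$. These intervals are disjoint for different levels. Set
$$h=\sum_\ell h_\ell,\qquad g=\sum_\ell g_\ell,\qquad f=g\circ h.$$

**Regularity** Direct differentiation gives
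$$\|h_\ell\|_{C^{s'}}\le C\mu M^{s'}=C/M,\qquad\|g_\ell\|_{C^s}\le Ca(N/\mu)^s\le C/n,$$
$$\int|g_\ell''|\le CaN^2/\mu=Cn^{159+E-A}\le C/n.\tag{2}$$
All three bounds are summable over $\ell$. With Lemma 4, this proves (1).

### C.2 Finite cost at depth four

We first bound the cost of a table. Let $w\colon\mathbb Z_M^{p+1}\to[0,1]$, and let $u(y)=\sum_cw(c)\beta(My-c)$, extended periodically. Its Fourier coefficients are
$$\hat u(\omega)=\hat w(\omega\bmod M)\,\hat\beta(\omega/M),\qquad \hat w(\omega)=M^{-p-1}\sum_cw(c)e^{-2\pi i\langle\omega,c\rangle/M}.$$
Since $\hat\beta$ decays rapidly, summing over each residue class gives
$$\sum_\omega(1+|\omega|)^2|\hat u(\omega)|\le CM^2\|\hat w\|_1.\tag{3}$$
The same holds for $\tilde\beta$. Parseval and Cauchy–Schwarz give $\|\hat w\|_1\le\sqrt{MQ}$. If $w$ is the indicator of all cells of level $\ell$, then $\|\hat w\|_1=1$.

Fix a level. For $1\le t\le m$, define the gate and the candidate
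$$u_t=a\sum_{c:\,t(c)=t}\tilde\beta_c(y),\qquad q_t=\mu\sin^2(\pi x_t)\sum_c\beta_c(y).$$
By (3) and Lemma 4(5),
$$P_2(u_t)\le CaM^2\sqrt{MQ}=CM^{5/2}/n\le C/M,\qquad P_2(q_t)\le C\mu M^2.$$
Since $u_t\ge0$, also $P_3(u_t)\le C/M$.

The function $q_t$ takes values in $[0,\mu]$. Only levels $\ell'\ge\ell$ contribute to $g$ on that interval, so $g$ takes values in $[0,a]^D$ there. Summing the geometric series from (2) gives $P_2(g|_{[0,\mu]})\le CaN^2/\mu$. Therefore
$$P_3(g\circ q_t)\le CaN^2M^2\le C/M.$$

On a cell $c$, the gate $u_t$ vanishes unless $t=t(c)$. The remaining gate equals $a$ wherever $q_t\ne0$. Since $g(0)=0$,
$$g\circ h_\ell=\sum_{t=1}^m\min\{g\circ q_t,\ u_t\},$$
with the minimum taken in each coordinate. For $v\ge0$ we have $\min\{v,u\}=\sigma(v)-\sigma(v-u)$. Thus the right side is a fixed depth-two network applied to the maps $g\circ q_t$ and $u_t$.

Lemma 4 now gives $P_4(g\circ h_\ell)\le C/M$, that is, $R_4(g\circ h_\ell)\le C2^{-\ell/2}$. The series $f=\sum_\ell g\circ h_\ell$ converges uniformly, so $R_4(f)<\infty$. Adding identity layers proves (2).

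### C.3 The first half merges many inputs

Fix a large depth $L$, and use the least level for which $n\ge B^L$. Then
$$\max\{K^{L},C_0^L\}\le n\le2^\kappa B^L\le B^{2L}.$$

**The test set** For a cell $c$ of this level and $\mathbf j\in\{1,\dots,N\}^m$, let $z(c,\mathbf j)$ be the point whose $y$-part is the center of $c$ and whose coordinates $x_t\in[0,1/2]$ satisfy $\sin^2(\pi x_t)=v_{j_t}/\mu$. These points form a deterministic set $Z$ of size $QN^m$, and
$$f(z(c,\mathbf j))=a\,\xi_{j_{t(c)}}.\tag{4}$$
The tolerance is $a/n$.

**Splitting the network** Let $\Phi$ have depth $L$ and cost at most $K$. Rescale it so that all $\|W_i\|_F^2\le K$. Write $\Phi=\psi\circ\sigma\circ\varphi$, where $\varphi$ has depth $\lfloor L/2\rfloor$. Both halves have depth at least $L/3$, and $P(\varphi),P(\psi)\le n$. Lemma 5 with $\tau=B^{-6A}$ shows that

$$\text{each half maps any ball of radius }\rho\text{ into }n^m\text{ balls of radius }\rho n^{-A}.\tag{5}$$

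**Lemma 11.** *For large $L$, the following holds with probability at least $1-2^{-Q}$ over the indices $t(c)$. For every such $\varphi$, there are a cell $c$ and $n^{40}$ points $z(c,\mathbf j)$, with distinct values of $j_{t(c)}$, whose image under $\varphi$ has diameter at most $n^{3-A}$.*

*Proof.* We first reduce all possible $\varphi$ to a small family of partitions of $Z$.

Let $W$ be the last matrix of $\varphi$. There is a matrix $\Pi$ with $J=O(\log n)$ rows that preserves distances in $\varphi(Z)$ within a factor two and satisfies $\|\Pi W\|_F\le2\|W\|_F$. Indeed, a Gaussian matrix has the first property with probability at least $1/2$. By Markov's inequality, it has the second with probability at least $3/4$. Hence $P(\Pi\varphi)\le2n$.

Apply Lemma 6 with radius $\sqrt d$ and accuracy parameter $n^{1-A}$. We obtain a deterministic family $\mathcal H$ with
$$\log|\mathcal H|=O(n^{2A-1}\log^3n)=o(Q).$$
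Up to a translation, $\Pi\varphi$ is within $\eta:=2\sqrt{Jd}\,n^{2-A}$ of some $H\in\mathcal H$ on $Z$.

By (5), $Z$ splits into at most $n^m$ classes whose images under $\Pi\varphi$ have diameter at most $4\sqrt d\,n^{-A}\le\eta$. Their images under $H$ have diameter at most $3\eta$.

For every member of $\mathcal H$ that admits a partition into at most $n^m$ classes with image diameter at most $3\eta$, fix one such partition in advance. On each class of the partition fixed for our $H$, the image under $\varphi$ has diameter at most $10\eta\le n^{3-A}$.

Now consider one fixed partition. For each cell $c$, choose a class containing as many of the points $z(c,\mathbf j)$ as possible. The corresponding set $I_c$ of tuples $\mathbf j$ has size at least $N^m/n^m$.

Call a coordinate *narrow* for $c$ if it takes fewer than $n^{40}=N/n^{40}$ values on $I_c$. If $\nu$ coordinates are narrow, then $|I_c|\le N^mn^{-40\nu}$, so $\nu\le m/40$. The indices $t(c)$ are independent and uniform. Thus $t(c)$ is narrow for every cell with probability at most $40^{-Q}$.

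A union bound over the $e^{o(Q)}$ partitions finishes the proof. ∎

### C.4 The second half cannot recover their outputs

**Lemma 12.** *For large $L$, the following holds with probability at least $1-2^{-n}$ over $\xi_1,\dots,\xi_N$. Let $\Psi$ be a network of depth $\lceil L/2\rceil$, with any input dimension, and let $S\subset\mathbb R^D$ be its image of the unit ball. Suppose that*

- *$P(\Psi)\le n^5$,*
- *$\Psi(0)\in[-1,2]^D$, and*
- *$S$ is covered by $n^m$ balls of radius $1/n$.*

*Then fewer than $n^{40}$ of the points $\xi_j$ lie within distance $1/n$ of $S$.*

*Proof.* We first approximate all possible sets $S$ by a small deterministic family.

Put $e=n^{12}$, and pad the input so that its dimension is at least $e$. The $(e+1)$st singular value of the first matrix $W$ is at most $\|W\|_F/\sqrt e$. Projecting the input onto the top $e$ right singular vectors therefore changes $\Psi$ by at most $n^5/\sqrt e=1/n$ on the unit ball.

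Identify this subspace isometrically with $\mathbb R^e$. Restricting $\Psi$ to it does not increase $P(\Psi)$. Fix an $n^{-6}$-net $U$ of the unit ball of $\mathbb R^e$ with $|U|\le(3n^6)^e$. Then $S$ and $\Psi(U)$ have Hausdorff distance at most $2/n$.

Apply Lemma 6 to $U$ with accuracy parameter $n^{-6}$, and round $\Psi(0)$ to a grid of mesh $1/n$. This gives a deterministic family $\mathcal S$ of finite sets with
$$\log|\mathcal S|=O(n\cdot n^{12}\cdot n^{24}\log^2n)\le n^{38},$$
such that $S$ is within Hausdorff distance $C/n$ of some $S'\in\mathcal S$.

This $S'$ is covered by $n^m$ balls of radius $(C+1)/n$. Discard the members of $\mathcal S$ that have no such cover. For a fixed remaining $S'$, a uniform point of $[0,1]^D$ lies within $(C+1)/n$ of $S'$ with probability
$$O(n^{m-D})=O(n^{-82})\le n^{-81}.$$
The probability that at least $n^{40}$ of the $N=n^{80}$ points do so is at most
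$$(Nn^{-81})^{n^{40}}=n^{-n^{40}}.$$
A union bound over $\mathcal S$ proves the claim. ∎

### C.5 Conclusion of the proof

Assume the conclusions of Lemmas 11 and 12. Suppose that a network $\Phi=\psi\circ\sigma\circ\varphi$ of cost at most $K$ fits $f$ on $Z$ within $a/n$.

Let $z$ be one of the points given by Lemma 11, and set
$$\Psi(u)=a^{-1}\psi\big(\sigma(\varphi(z))+n^{3-A}u\big).$$
Then $P(\Psi)\le n^{A+1}\cdot n\cdot n^{3-A}=n^5$. By (4), $\Psi(0)$ is within $1/n$ of $[0,1]^D$. By (5), the image $S$ of the unit ball is covered by $n^m$ balls of radius $n^{4-A}\le1/n$. Thus Lemma 12 applies.

However, $\sigma\circ\varphi$ sends all $n^{40}$ points from Lemma 11 to within $n^{3-A}$ of $\sigma(\varphi(z))$. By (4), $S$ comes within $1/n$ of $\xi_j$ for $n^{40}$ distinct indices $j$. This contradicts Lemma 12.

Since $n\ge3^L$, the failure probabilities are summable over $L$. By the Borel–Cantelli lemma, almost every outcome satisfies (3) for all large $L$. ∎

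## Appendix D. Proof of Theorem 3

For real $s\ge1$, let $c^s$ be the closure of the smooth maps $[0,1]^k\to\mathbb R^{d-k}$ in the $C^s$ Hölder norm.

**Theorem 13 (Theorem 3 in the main text).** *Let $1\le k<d$.*

1. *If $1\le s<\max\{2,k/2\}$, the maps $\gamma$ with $R_L(\mathrm{id}|_{\Gamma_\gamma})=d$ for all $L$ form a comeagre subset of $c^s$.*
2. *If $\gamma\in C^s$ with $s>k/2+2$, or if $k=1$ and $\gamma\in C^2$, then $R_L(\mathrm{id}|_{\Gamma_\gamma})\to k$.*

### D.1 Smooth graphs

The map $g(u)=(u,\gamma(u))$ extends to a map on $\mathbb R^k$ of the same smoothness. By the proof of Proposition 1, $P_2(g)<\infty$. The identity on $\Gamma_\gamma$ is the coordinate projection followed by $g$, so its limiting cost is at most $k$.

Conversely, composing $g$, the identity on $\Gamma_\gamma$ and the projection gives the identity on $[0,1]^k$. Lemmas 7 and 4(2) yield
$$k^{(L+1)/2}\le\sqrt k\;P_L(\mathrm{id}|_{\Gamma_\gamma})\,P_2(g).$$
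Taking the power $2/L$ proves (2).

### D.2 Rough graphs

The bound $R_L\le d$ is Lemma 4(3). Fix $L$ and a rational $K\in(0,d)$. Call a depth-$L$ network *cheap* if its cost is at most $K$. Cheap networks are $P$-Lipschitz with $P=K^{L/2}$. Hence
$$\mathcal O=\Big\{\gamma\in c^s:\ \inf_{\Phi\text{ cheap}}\ \sup_{x\in\Gamma_\gamma}|\Phi(x)-x|>0\Big\}$$
is open. It suffices to show that $\mathcal O$ is dense, since we can then intersect over all $L$ and $K$.

**Perturbations** Fix a smooth $\gamma_0$ and an exponent $s<s'<\max\{2,k/2\}$. Divide $[0,1]^k$ into cells of side $\delta$, and put $\rho=\delta^{s'}$. Constants below do not depend on $\delta$. Let $p_c$ be the point of $\Gamma_{\gamma_0}$ above the center of the cell $c$.

Take $\eta$ from Lemma 7, and fix a finite $\eta/(2P+2)$-net $V$ of the unit ball of $\mathbb R^d$. For every cheap $\Phi$ and every cell $c$, that lemma gives some $v\in V$ with
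$$|(\Phi-\mathrm{id})(p_c+\rho v)|\ge\eta\rho/2.\tag{6}$$

Given any choice of $v_c\in V$, there is a smooth $\gamma$ whose graph contains all the points $p_c+\rho v_c$ and which satisfies
$$\|\gamma-\gamma_0\|_{C^s}=O(\rho\delta^{-s})=o(1).$$
Indeed, $\rho=o(\delta)$, so on each cell we can add a bump of height $O(\rho)$ that is constant on the middle half of the cell.

It remains to choose the $v_c$ so that every cheap network has error at least $\eta\rho/8$ at one of these points. At least one of the following cases applies.

**Case $s'<k/2$.** We may restrict to networks with $|\Phi(0)|\le C$, since the others have error at least one on the graph. Apply Lemma 6 to the set of all points $p_c+\rho v$, and round $\Phi(0)$. This gives a family approximating every remaining cheap network within $\eta\rho/8$ on that set. Its logarithmic size is
$$O\big(\rho^{-2}\log^2(1/\delta)\big)=o(\delta^{-k}).$$
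Keep only members that approximate some cheap network.

By (6), for each member $H$ and each cell $c$, some $v\in V$ has $|(H-\mathrm{id})(p_c+\rho v)|\ge3\eta\rho/8$. Choose the $v_c$ independently and uniformly. For a fixed $H$, the probability of missing such a vector in every cell is at most $(1-1/|V|)^{\delta^{-k}}$.

For small $\delta$, a union bound gives one choice that works for all $H$. Every cheap network then has error at least $\eta\rho/4$.

**Case $s'<2$.** Write $V=\{v_0,\dots,v_{q-1}\}$. Let $p_0,p_1,\dots$ be the points $p_c$ along one row of cells, and assign $v_{i\bmod q}$ to $p_i$. Choose the other $v_c$ arbitrarily.

Suppose that a cheap $\Phi$ has error at most $\alpha$ at the chosen points. Put $e_v(i)=(\Phi-\mathrm{id})(p_i+\rho v)$. Since $|\Delta p_i|=O(\delta)$ and $|\Delta^2p_i|=O(\delta^2)$, Lemma 8, applied to each output, gives
$$\sum_{v\in V}\sum_i|\Delta^2e_v(i)|=O(\delta).$$
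Some block of $2q$ consecutive indices therefore contributes only $O(\delta^2)$. On this block, every $e_v$ is within $O(\delta^2)$ of an affine sequence.

Each $e_v$ also has norm at most $\alpha$ at two indices of the block that are $q$ apart. Extrapolating to the first index $i_0$ of the block gives
$$|e_v(i_0)|\le3\alpha+O(\delta^2)\qquad\text{for all }v\in V.$$
Since $\delta^2=o(\rho)$, inequality (6) forces $\alpha\ge\eta\rho/8$ for small $\delta$.

In both cases $\gamma\in\mathcal O$. Thus $\mathcal O$ is dense, which proves (1). ∎
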